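\documentclass[runningheads]{llncs}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\OO}{\mathrm{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gain}{Gain}

\begin{document}
\title{How Much Does Test-Time Augmentation Help?\\ A Law for All Rotation-Equivariant Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Much Does Test-Time Augmentation Help?}
\institute{}
\maketitle

\begin{abstract}
Test-Time Augmentation (TTA) with $m$ views divides the error by $m$ if the errors of the views are uncorrelated.
Since all views pass through one trained model, it is unclear when this can happen.
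We answer this question for every rotation-equivariant learner, a class that includes fully connected networks and vision transformers of any size trained by SGD from a Gaussian initialization.
For isotropic inputs or patches of dimension $d$ and a smooth invariant labeling rule, we identify a part of the error, the nuisance variance, that augmentations such as flips divide by $m$.
This holds until the sample size $N$ reaches $d^2$, and the threshold is sharp up to logarithms.
We also prove a lower bound of order $d/N$ on the benefit of TTA, which least squares attains asymptotically, and we show that the views of a classifier vote like conditionally independent models.
\end{abstract}

\section{Introduction}
Test-Time Augmentation (TTA) evaluates a trained model on several transformed copies of an input and averages the outputs.
Experiments show that its benefit depends on the model and shrinks as the training set grows~\cite{shanmugam}.

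Kimura~\cite{kimura} analyzed TTA with the tools of ensemble learning~\cite{perrone,krogh}.
He showed that $m$ views divide the squared error by $m$ if their errors are uncorrelated, and that in general the error is a quadratic form in the matrix $\Gamma$ of error correlations.
He also pointed out that these correlations should be very high, because the views share one model, and asked for a theory of how the benefit depends on the sample size and on the model.

The obstacle is that $\Gamma$ is produced by training.
Quantitative results on the benefit are available for linear and kernel regression, where the trained model has a closed form~\cite{elesedyzaidi,elesedy,mei,lawrence}.
For deep networks, Elesedy and Zaidi~\cite{elesedyzaidi} raised the possibility that SGD finds invariant predictors by itself, in which case TTA would gain nothing.

In this paper, we obtain the correlations without analyzing the training dynamics.
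We use one property of the learner: rotating the training inputs rotates the trained model.
Such a learner has to infer the orientation of the augmentations from the data.
We show that while it cannot do so, the augmentations act on its errors as if their orientation were uniformly random.
We make no assumption on the depth, the width, the training time or the smoothness of the model.
The results are the following.
\begin{itemize}
\item We prove a lower bound on the benefit of TTA at every sample size. For a learner that captures a constant fraction of a Lipschitz signal, it is of order $d/N$ or larger (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
\item We prove the $1/m$ law. For $N=o(d^2/\log^4d)$, the task singles out at most $\sqrt N$ input directions, and TTA divides the variance of the model along all other directions by $m$ (Proposition~\ref{prop:delta} and Theorem~\ref{thm:law}). The law can fail once $N\gg d^2$ (Proposition~\ref{prop:sharp}).
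\item We compute the correlations for augmentations with nonzero trace, which shows how the model and the weights enter (Theorem~\ref{thm:gamma}).
\item For classification, we prove that the $m$ outputs are close in total variation to conditionally independent votes (Theorem~\ref{thm:tv}).
\end{itemize}

\section{Preliminaries}
Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Problem formulation}
An input is a matrix $x\in\R^{d\times T}$ whose columns are patches. The case $T=1$ is the usual vector input.
The pair $(x,y)$ has input marginal $\mu$ and conditional density $p(y|x)$ with respect to a $\sigma$-finite measure $\nu$.
Norms and inner products of functions are those of $L^2(\mu)$.
A learner is a measurable map that takes an i.i.d.\ sample $S=\{(x_n,y_n)\}_{n=1}^N$ and an independent random seed, and returns a model $f=\cA(S)$.
In regression we assume $\E y^2<\infty$ and $\E\|f\|^2<\infty$, and we write $\eta(x)=\E[y|x]$ and $\cR(f)=\E_{x,y}(y-f(x))^2$.

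\begin{definition}{(Equivariant learner)}
The learner is equivariant under a bijection $g$ of the input space if $\cA(gS)\circ g$ and $\cA(S)$ have the same law for every fixed $S$, where $gS=\{(gx_n,y_n)\}$.
It is rotation-equivariant if this holds for all maps $x\mapsto Qx$ with $Q\in\OO(d)$.
\end{definition}

All learners in this paper are rotation-equivariant.
The main example is a network that reads its input only through $Ax$, where $A$ is initialized with i.i.d.\ centered Gaussian entries, and that is trained by SGD with any loss, momentum and weight decay.
Indeed, replacing $x_n$ by $Qx_n$ and $A$ by $AQ^\top$ leaves every activation unchanged throughout training~\cite{ng,li}.
This covers fully connected networks and networks that start with a linear patch embedding.

\subsection{TTA: Test-Time Augmentation}
We fix augmentations
\[
g_ix=h_ix\Pi_i\qquad(i=1,\dots,m),
\]
where $h_i\in\OO(d)$ and $\Pi_i$ permutes the patches.
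Flips and quarter turns of an image have this form, and for $T=1$ so do cyclic shifts.
If $h_i$ and $h_j$ permute pixels, then $\tr(h_ih_j^{-1})$ counts the pixels that they send to the same place. For distinct flips, turns or shifts, this is zero or a small fraction of $d$.

We assume that the task is invariant: each $g_i$ preserves $\mu$, and $p(y|g_ix)=p(y|x)$.
For weights $w_i\ge0$ with sum one, the error of TTA is
\[
\cR^w(f)\coloneqq\cR\Big(\sum_iw_if\circ g_i\Big)=\sum_{i,j}w_iw_j\Gamma_{ij}(f),
\]
where $\Gamma_{ij}(f)=\E_{x,y}[(y-f(g_ix))(y-f(g_jx))]$.
Since $\cR(f\circ g_i)=\cR(f)$, the benefit of TTA equals the ambiguity~\cite{krogh,kimura}:
\begin{equation}
\Gain(f)\coloneqq\cR(f)-\cR^w(f)=\frac12\sum_{i,j}w_iw_j\|f\circ g_i-f\circ g_j\|^2.\label{eq:gain}
\end{equation}

\subsection{The orthogonal group}
We recall some standard facts~\cite{goodman}. Let $D\ge5$.
On antisymmetric $D\times D$ matrices we use the inner product $\langle X,Y\rangle=\frac12\tr X^\top Y$, with norm $|X|$.
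Put $X_{ab}=e_ae_b^\top-e_be_a^\top$. The matrices with $a<b$ form an orthonormal basis, which we write as $(X_\alpha)$.
Direct calculation gives
\begin{equation}
\sum_\alpha X_\alpha^\top BX_\alpha=(\tr B)I-B^\top,\qquad\sum_\alpha X_\alpha^\top\otimes X_\alpha=\mathsf S-\mathsf E,\label{eq:ident}
\end{equation}
where $\mathsf S$ swaps the two factors and $\mathsf E=uu^\top$ with $u=\sum_ae_a\otimes e_a$.
In particular, $\sum_\alpha[X_\alpha,[X_\alpha,X]]=-2(D-2)X$ for antisymmetric $X$.

Let $\pi$ be an irreducible unitary representation of $\OO(D)$, and write $\pi(X)=\frac{d}{dt}\pi(e^{tX})|_{t=0}$.
Let the integers $\lambda_1\ge\dots\ge\lambda_{\lfloor D/2\rfloor}\ge0$ be the absolute values of the entries of a highest weight, and put $|\pi|=\sum_i\lambda_i$.
Then $\sum_\alpha\pi(X_\alpha)^*\pi(X_\alpha)=c_\pi I$ with $c_\pi=\sum_i\lambda_i(\lambda_i+D-2i)$, and
\begin{equation}
\|\pi(X)\|_\op\le|\pi|\,\|X\|_\op,\qquad c_\pi\ge|\pi|D/2,\qquad c_\pi\ge|\pi|^2/D.\label{eq:casimir}
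\end{equation}
The first bound holds because every weight has $\ell_1$ norm at most $|\pi|$.
The second follows from $\lambda_i^2\ge\lambda_i$ and Chebyshev's sum inequality, and the third from the Cauchy--Schwarz inequality.

We call a representation \emph{centered} if $\SO(D)$ fixes no nonzero vector. An irreducible $\pi$ is centered unless it is trivial or the determinant.
Every nontrivial irreducible representation of $\SO(D)$ has dimension at least $D$.

For a function $\Phi$ on $\SO(D)$, let $\partial_X\Phi(Q)=\frac{d}{dt}\Phi(e^{tX}Q)|_{t=0}$, $\partial_\alpha=\partial_{X_\alpha}$ and $\Delta=\sum_\alpha\partial_\alpha^2$.
Then $[\partial_X,\partial_Y]=-\partial_{[X,Y]}$, and $\Delta$ commutes with $\partial_X$.
We write $\E_0$ for the Haar mean.
By Eq.~\eqref{eq:casimir} and the Peter--Weyl theorem, smooth Hilbert-valued functions satisfy the Poincar\'e inequality
\begin{equation}
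\E_0\|\Phi-\E_0\Phi\|^2\le\frac2D\sum_\alpha\E_0\|\partial_\alpha\Phi\|^2.\label{eq:poincare}
\end{equation}

\section{Theoretical results for the Test-Time Augmentation}

\subsection{Nuisance spaces}
We first measure how much the sample reveals about the orientation of a subspace $W\subset\R^d$.
The group $\OO(W)$ acts as the identity on $W^\perp$.

\begin{definition}{(Nuisance space)}
A subspace $W$ of dimension $D\ge5$ is a nuisance space if
\begin{enumerate}
\item $h_iW=W$ for all $i$, and $\mu$ is invariant under $\OO(W)$;
\item $Q\mapsto p(y|Qx)$ is Lipschitz on $\SO(W)$ for each $(x,y)$, and the antisymmetric matrix $\Omega_W(x,y)$ on $W$ given by
\[
\langle\Omega_W(x,y),X\rangle=\frac{d}{dt}\log p(y|e^{tX}x)\Big|_{t=0}
\]
has a finite second moment.
\end{enumerate}
We then put $Z_S=\sum_{n=1}^N\Omega_W(x_n,y_n)$ and $k_i=h_i|_W$, and define
\[
\delta\coloneqq\frac{1+(\E\|Z_S\|_\op^2)^{1/2}}{D},\qquad\tau_{ij}\coloneqq\frac{\tr(k_ik_j^{-1})}{D},\qquad\tau_*\coloneqq\max_{i\ne j}|\tau_{ij}|.
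\]
\end{definition}

The score $\Omega_W$ exists almost surely by Rademacher's theorem and the invariance of $\mu$.
It has mean zero, since the derivative of a Lipschitz function on $\SO(W)$ has Haar mean zero.

\begin{definition}{(Nuisance variance)}
For a function $f$, let $\bar f(x)=\E_0f(Qx)$, where $Q$ ranges over $\SO(W)$, and let $f^\perp=f-\bar f$.
The nuisance variance of $f$ is $\sigma_f^2=\|f^\perp\|^2$.
\end{definition}

If the label does not depend on the component of $x$ in $W$, then $\delta=1/D$ for every $N$, and $\cR(f)=\cR(\bar f)+\sigma_f^2$.
The next result shows that $\delta$ is small on a large subspace even when the label depends on every direction.

\begin{proposition}\label{prop:delta}
Let $d\ge10$ and $N\le d^2/4$.
Assume that $\R^d$ is a nuisance space and that $\Omega=\Omega_{\R^d}$ satisfies $\E\|\Omega\|_F^4\le L^4d^2$ for some $L\ge1$.
Then there is a nuisance space $W$, depending only on the task and on $N$, such that
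\[
\dim W^\perp\le\sqrt N,\qquad\delta\le CL\Big(\frac N{d^2}\Big)^{1/4}\log d,\qquad\Big|\tau_{ij}-\frac{\tr(h_ih_j^{-1})}d\Big|\le\frac{2\sqrt N}d.
\]
\end{proposition}
\begin{proof}
The matrix $J=\E\,\Omega\Omega^\top$ has trace at most $L^2d$.
It commutes with each $h_i$, because $\Omega(g_ix,y)=h_i\Omega(x,y)h_i^\top$.
Let $W$ be spanned by the eigenvectors of $J$ with eigenvalue at most $L^2d/\sqrt N$.
Then $h_iW=W$ and $\dim W^\perp\le\sqrt N$, which also gives the last inequality.

With $P$ the projection onto $W$, we have $\Omega_W=P\Omega P$.
Hence $v\coloneqq\|\E Z_SZ_S^\top\|_\op\le N\|PJP\|_\op\le L^2d\sqrt N$.
Also,
\[
v'\coloneqq\E\max_n\|\Omega_W(x_n,y_n)\|_\op^2\le(N\,\E\|\Omega\|_F^4)^{1/2}\le L^2d\sqrt N.
\]
For a sum of independent mean-zero antisymmetric $D\times D$ matrices, \cite[Theorem~I]{tropp} states that $(\E\|Z_S\|_\op^2)^{1/2}\le\sqrt{C_Dv}+C_D\sqrt{v'}$, where $C_D=4(1+2\lceil\log2D\rceil)$.
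Since $D\ge d/2$, the bound on $\delta$ follows.\qed
\end{proof}

For example, let $x$ have i.i.d.\ standard Gaussian entries and let $T\le d$.
Then $\Omega=sx^\top-xs^\top$ with $s=\nabla_x\log p(y|x)$, so $\|\Omega\|_F\le2\|s\|_F\|x\|_\op$.
The assumption therefore holds with $L=O(1)$ for every $O(1)$-Lipschitz $\eta$ observed with standard Gaussian noise, and for every softmax rule with $O(1)$-Lipschitz logits.

\subsection{Lower bounds for the benefit of TTA}
In this subsection $W=\R^d$.
Let $F=\E f$ be the mean model, and let
\[
\Lambda\coloneqq\sup_{|X|=1}\E\langle\Omega,X\rangle^2
\]
be the largest Fisher information of one example about a rotation. We assume $\Lambda>0$.

Each irreducible representation of $\OO(d)$ occurs in the traceless tensors of exactly one order $\ell$~\cite{goodman}.
This gives an orthogonal decomposition $F=\sum_{\ell\ge0}F_\ell$.
For $T=1$ it is the expansion in spherical harmonics, and only symmetric tensors occur.

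\begin{theorem}{(Strict benefit of TTA)}\label{thm:lower}
Assume that $\R^d$ is a nuisance space and that the learner is also equivariant under each $g_i$, which is automatic for $T=1$.
Then, for every $N$,
\[
\E\Gain(f)\ge\frac1{N\Lambda}\sum_{i\ne j}w_iw_j\sum_{\ell\ge1}\ell\,\big(d-|\tr(h_ih_j^{-1})|-a_\ell\big)_+\|F_\ell\|^2,
\]
where $a_\ell=2$ if $T=1$ and $a_\ell=2\ell$ otherwise.
\end{theorem}
\begin{proof}
We start with a Cram\'er--Rao argument.
Put $Q_t=e^{tX}$ and $G_X(x)=\E[f(x)\langle Z_S,X\rangle]$, so that $G_X\in L^2(\mu)$.
By equivariance, $F(Q_tx)=\E\,\cA(Q_t^{-1}S)(x)$.
The sample $Q_t^{-1}S$ has density $\prod_np(y_n|Q_tx_n)$ with respect to $(\mu\otimes\nu)^N$, and this density is Lipschitz in $t$.
Writing it as the integral of its derivative and using equivariance again, we get
\[
F(Q_tx)-F(x)=\int_0^tG_X(Q_rx)\,dr\qquad\text{for $\mu$-almost every $x$}.
\]
Fubini's theorem applies because $\E[\|f\|\,|\langle Z_S,X\rangle|]<\infty$.
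Thus the derivative $XF\coloneqq\frac d{dt}F\circ Q_t|_{t=0}$ exists in $L^2(\mu)$ and equals $G_X$.

The second-moment matrix of the variables $\langle Z_S,X_\alpha\rangle$ is at most $N\Lambda I$.
Hence $\sum_\alpha(\E[A\langle Z_S,X_\alpha\rangle])^2\le N\Lambda\,\E A^2$ for every random variable $A$.
Taking $A=f(g_ix)-f(g_jx)$ and integrating over $x$ gives
\[
N\Lambda\,\E\|f\circ g_i-f\circ g_j\|^2\ge\sum_\alpha\|(X_\alpha F)\circ g_ig_j^{-1}-X_\alpha F\|^2.
\]
Since $g_iS$ has the law of $S$, equivariance gives $F\circ g_i=F$.
With $h=h_ih_j^{-1}$, it follows that $(XF)\circ g_ig_j^{-1}=(h^\top Xh)F$. Therefore
\begin{equation}
N\Lambda\,\E\|f\circ g_i-f\circ g_j\|^2\ge\sum_\alpha\|(X_\alpha-h^\top X_\alpha h)F\|^2.\label{eq:cr}
\end{equation}

The right side splits over irreducible components, so it is enough to bound it for a unit traceless tensor $\theta$ of order $\ell$.
On tensors, $X$ acts as the sum of its actions on the $\ell$ factors.
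The quantity to be bounded is $2\langle\theta,(K_I-K_h)\theta\rangle$, where by Eq.~\eqref{eq:ident}
\[
K_h=\sum_{a=1}^\ell\big[(\tr h)h-h^2\big]^{(a)}+\sum_{a\ne b}\big[(I\otimes h^\top)(\mathsf S-\mathsf E)(I\otimes h)\big]^{(a,b)}.
\]
The superscripts indicate the factors that are acted on.
Since $\mathsf S-\mathsf E\preceq I$,
\[
\langle\theta,K_h\theta\rangle\le\ell(|\tr h|+1)+\ell(\ell-1)=\ell(|\tr h|+\ell).
\]
Since $\mathsf E^{(a,b)}\theta=0$, we have $\langle\theta,K_I\theta\rangle=\ell(d-1)+\sum_{a\ne b}\langle\theta,\mathsf S^{(a,b)}\theta\rangle$.
This is at least $\ell(d-\ell)$, and it equals $\ell(d+\ell-2)$ if $\theta$ is symmetric.
Thus the nonnegative quantity $2\langle\theta,(K_I-K_h)\theta\rangle$ is at least $2\ell(d-|\tr h|-a_\ell)$.
Eqs.~\eqref{eq:gain} and \eqref{eq:cr} complete the proof.\qed
\end{proof}

\begin{corollary}\label{cor:lower}
In Theorem~\ref{thm:lower}, let $T=1$, $w_i=1/m$ and $\tr(h_ih_j^{-1})=0$ for $i\ne j$.
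Let $\mathcal E=\E\cR^w(f)-\cR(\eta)$ be the excess error of TTA. Then
\[
\E\Gain(f)\ge\Big(1-\frac1m\Big)\frac{d-2}{N\Lambda}\big(\|\eta^\perp\|-\sqrt{\mathcal E}\big)_+^2.
\]
\end{corollary}
\begin{proof}
The mean of the TTA predictor is $F$, so $\|F-\eta\|^2\le\mathcal E$ by Jensen's inequality.
Hence $\|F^\perp\|\ge\|\eta^\perp\|-\sqrt{\mathcal E}$. Finally, $\sum_\ell\ell\|F_\ell\|^2\ge\|F^\perp\|^2$.\qed
\end{proof}

For standard Gaussian $x\in\R^d$, a $1$-Lipschitz $\eta$ and Gaussian noise of variance $v$, we have $\Lambda\le2/v$.
If the non-radial part of $\eta$ has constant norm, any learner that captures a fixed fraction of it therefore gains at least a constant times $vd/N$.

The constant in Theorem~\ref{thm:lower} is optimal.
Let the $h_i$ be as in Corollary~\ref{cor:lower} and form a group, let $\eta(x)=\langle\beta,x\rangle$, and let $f$ be the least squares fit with $N>d+1$.
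Then $F=\eta$ and $\Lambda=\|\beta\|^2/v$, so the theorem gives $(1-1/m)v(d-2)/N$.
The exact value is $(1-1/m)vd/(N-d-1)$~\cite{elesedyzaidi}.

\subsection{The orientation hidden from the learner}
For the exact law, we describe the orientation of $W$ as the learner sees it.
Let $q$ be a Lipschitz probability density on $\SO(D)$ with score $Z(Q)=-\sum_\alpha(\partial_\alpha\log q(Q))X_\alpha$.
Integration by parts gives, for smooth $\Phi$,
\begin{equation}
\E_q\,\partial_\alpha\Phi=\E_q[\langle Z,X_\alpha\rangle\Phi].\label{eq:ibp}
\end{equation}
We put $\delta_q=(1+\E_q\|Z\|_\op)/D$.

\begin{lemma}\label{lem:hidden}
Let $W$ be a nuisance space, let $U$ be an independent Haar element of $\SO(W)$, and let $f'=\cA(US)$.
Then $f'\circ U$ has the law of $\cA(S)$.
Given $US$ and the seed, $U$ has a Lipschitz density $q$, and $\E\delta_q^2\le\delta^2$.
\end{lemma}
\begin{proof}
The first claim is equivariance.
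Write $x_n'=Ux_n$. Since $\mu$ is invariant, $q(Q)$ is proportional to $\prod_np(y_n|Q^{-1}x_n')$.
Differentiating gives $Z(U)=UZ_SU^\top$.
The bound follows from Jensen's and Minkowski's inequalities.\qed
\end{proof}

The density $q$ is in general far from uniform in total variation, even when $\delta_q$ is small.
It is nevertheless close to uniform in the following sense.

\begin{lemma}\label{lem:transport}
If $|\Phi(Q)-\Phi(Q')|\le L\|Q-Q'\|_\op$ on $\SO(D)$, then $|\E_q\Phi-\E_0\Phi|\le4L\delta_q$.
\end{lemma}
\begin{proof}
Convolution preserves the Lipschitz constant, so we may assume that $\Phi$ is smooth.
Let $u_s(Q,X)=\partial_Xe^{s\Delta}\Phi(Q)$, which is linear in $X$.
Let $Y_\alpha$ be the derivative along the flow
\[
(Q,X)\mapsto\big(e^{tX_\alpha}Q,\ e^{tX_\alpha/2}Xe^{-tX_\alpha/2}\big).
\]
Then
\[
\sum_\alpha Y_\alpha^2u_s=\Delta u_s+\sum_\alpha\Big(\partial_\alpha\partial_{[X_\alpha,X]}+\frac14\partial_{[X_\alpha,[X_\alpha,X]]}\Big)e^{s\Delta}\Phi.
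\]
The coefficients $\langle[X_\alpha,X],X_\beta\rangle$ are antisymmetric in $\alpha$ and $\beta$, so
\[
\sum_\alpha\partial_\alpha\partial_{[X_\alpha,X]}=\frac12\sum_\alpha[\partial_\alpha,\partial_{[X_\alpha,X]}]=(D-2)\partial_X.
\]
The terms with the factor $\frac14$ sum to $-\frac{D-2}2\partial_X$. Therefore
\[
\frac{\partial u_s}{\partial s}=\Delta u_s=\sum_\alpha Y_\alpha^2u_s-\frac{D-2}2u_s.
\]
The flows preserve the compact set $\SO(D)\times\{\|X\|_\op\le1\}$, on which $|u_0|\le L$.
At a maximum of $u_s$ over this set, each $Y_\alpha^2u_s$ is nonpositive.
The maximum principle thus gives $|u_s(Q,X)|\le Le^{-(D-2)s/2}\|X\|_\op$.
By Eq.~\eqref{eq:ibp},
\[
|\E_q\Phi-\E_0\Phi|=\Big|\int_0^\infty\E_q\Delta e^{s\Delta}\Phi\,ds\Big|=\Big|\int_0^\infty\E_qu_s(Q,Z(Q))\,ds\Big|.
\]
This is at most $2L\,\E_q\|Z\|_\op/(D-2)\le4L\delta_q$.\qed
\end{proof}

We also need an elementary estimate.
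Let $\cL$ be a linear map from $D\times D$ matrices to a Hilbert space, and put $\|\cL\|_{\rm HS}^2=\sum_E\|\cL(E)\|^2$, where $E$ runs over the matrices $e_ae_b^\top$.
Let $\tr M=0$ and $\|M\|_\op\le2$. Then
\begin{equation}
\sum_\alpha\|\cL([X_\alpha,M])\|^2\le32\|\cL\|_{\rm HS}^2,\qquad\E_0\|\cL(QMQ^\top)\|^2\le\frac{64}D\|\cL\|_{\rm HS}^2.\label{eq:hs}
\end{equation}
The first bound holds because the $X_\alpha/\sqrt2$ are orthonormal in the Frobenius norm and $\|[X,M]\|_F\le4\|X\|_F$.
The second follows from the first by Eq.~\eqref{eq:poincare}, since $\E_0QMQ^\top=0$.

The next lemma is the main step.
Its bounds are uniform over all representations, and this is why we need no smoothness of the trained model.

\begin{lemma}\label{lem:main}
Let $k\in\OO(D)$ and $\tau=\tr k/D$. For a unitary representation $\pi$ of $\OO(D)$, put $B^q_\pi=\E_q\pi(QkQ^\top)$ and $B^0_\pi=\E_0\pi(QkQ^\top)$.
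\begin{enumerate}
\item[(a)] If $\pi$ is centered, then $\|B^q_\pi\|_\op\le2|\tau|+C\delta_q$ and $\|\E_q\pi(Q)\|_\op\le2\delta_q$.
\item[(b)] If $|\tau|<1$, then $\|B^q_\pi-B^0_\pi\|_\op\le C\delta_q/(1-|\tau|)^2$ for every $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unitary representations are direct sums of irreducible ones, and $B_\pi^q=B_\pi^0$ for the trivial and determinant representations.
So let $\pi$ be irreducible and centered, and write $c=c_\pi$ and $H=QkQ^\top$.

\emph{Step 1: integration by parts.}
By Eq.~\eqref{eq:casimir}, $\E_q\|\pi(Z)\|_\op\le2c\delta_q$.
We apply Eq.~\eqref{eq:ibp} to $\pi(X_\alpha)^*\pi(Q)$ and sum over $\alpha$.
This gives $c\,\E_q\pi(Q)=\E_q[\pi(Z)^*\pi(Q)]$, and hence the second bound in (a).
We do the same for $\pi(X_\alpha)^*\pi(H)$. Since $\partial_\alpha\pi(H)=[\pi(X_\alpha),\pi(H)]$, we obtain
\begin{equation}
\Big\|B^q_\pi-\frac1c\sum_\alpha\pi(X_\alpha)^*B^q_\pi\pi(X_\alpha)\Big\|_\op\le2\delta_q.\label{eq:sd}
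\end{equation}

\emph{Step 2: a small remainder.}
Define
\[
\cV\psi=(2c)^{-1/2}\sum_{a,b}e_a\otimes e_b\otimes\pi(X_{ab})\psi.
\]
The map $\cV$ is an isometry, and its range is antisymmetric in the first two factors.
It satisfies $(O\otimes O\otimes\pi(O))\cV=\cV\pi(O)$ for all $O\in\OO(D)$.
Fix a unit vector $\psi$ and consider the bilinear map
\[
\beta(M,M')=\cV^*(M\otimes M'\otimes I)\cV\psi.
\]
It is symmetric, and $\|\beta(M,M')\|\le\|M\|_\op\|M'\|_\op$. Moreover,
\begin{equation}
\sum_{E,E'}\|\beta(E,E')\|^2=(2c)^{-2}\sum_{a,b,a',b'}\|\pi(X_{a'b'})\pi(X_{ab})\psi\|^2=1.\label{eq:one}
\end{equation}

Let $M=H^\top-\tau I$ and $A(Q)=\beta(M,M)$. We claim that $\E_q\|A\|\le C\delta_q$.
The antisymmetric $2$-tensors are irreducible under $\SO(D)$.
By Schur's lemma, $\E_0[M\otimes M]$ acts on them as the scalar $-\tr(M^2)/(D(D-1))$.
Hence $\|\E_0A\|\le4/(D-1)$.
Next, $\partial_\alpha A=2\beta(M,[X_\alpha,M])$.
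Using Eq.~\eqref{eq:poincare}, both parts of Eq.~\eqref{eq:hs}, and Eq.~\eqref{eq:one}, we get
\[
\E_0\|A-\E_0A\|^2\le\frac{256}D\sum_{E'}\E_0\|\beta(M,E')\|^2\le\frac{256\cdot64}{D^2}.
\]
So $\E_0\|A\|\le C/D$.
The function $\|A\|$ is $8$-Lipschitz for the operator norm, and Lemma~\ref{lem:transport} proves the claim.

\emph{Step 3: a contraction.}
Since $HM=I-\tau H$, the intertwining property of $\cV$ gives
\begin{align*}
\pi(H)A&=\cV^*\big((I-\tau H)\otimes(I-\tau H)\otimes\pi(H)\big)\cV\psi\\
&=\frac1c\sum_\alpha\pi(X_\alpha)^*\pi(H)\pi(X_\alpha)\psi-2\tau\cV^*\big(I\otimes\pi'(H)\big)\cV\psi+\tau^2\pi(H)\psi,
\end{align*}
where $\pi'$ is the representation $\pi'(O)=O\otimes\pi(O)$.
We take the mean under $q$ and use Eq.~\eqref{eq:sd} and Step~2. As $\psi$ was arbitrary,
\begin{equation}
\big\|(1+\tau^2)B^q_\pi-2\tau\cV^*(I\otimes B^q_{\pi'})\cV\big\|_\op\le C\delta_q.\label{eq:recursion}
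\end{equation}
Since $\|B^q_{\pi'}\|_\op\le1$, this proves the first bound in (a).

Eq.~\eqref{eq:recursion} also holds for the uniform density, with $1/D\le\delta_q$ in place of $\delta_q$.
Let $e\le2$ be the supremum of $\|B^q_\pi-B^0_\pi\|_\op$ over all irreducible $\pi$.
Then $\|B^q_{\pi'}-B^0_{\pi'}\|_\op\le e$ as well.
Subtracting the two versions of Eq.~\eqref{eq:recursion} and taking the supremum over $\pi$ gives $(1+\tau^2)e\le2|\tau|e+C\delta_q$, which is (b).\qed
\end{proof}

\subsection{Error decomposition for the TTA}
Fix a nuisance space $W$. For the trained model $f$, define the correlations
\[
\rho_{ij}=\frac{\langle f^\perp\circ g_i,f^\perp\circ g_j\rangle}{\sigma_f^2},\qquad\rho_0=\frac{\langle f^\perp,\eta^\perp\rangle}{\sigma_f\sigma_\eta},
\]
with the convention $0/0=0$.

\begin{theorem}{(The $1/m$ law)}\label{thm:law}
For every rotation-equivariant learner,
\[
\E\rho_{ij}^2\le C(|\tau_{ij}|+\delta)\quad(i\ne j),\qquad\E\rho_0^2\le C\delta.
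\]
Consequently, there is a random variable $r$ with $\E r^2\le C(\tau_*+\delta)$ such that
\begin{align}
\cR^w(f)&=\cR^w(\bar f)+\Big(\sum_iw_i^2+r\Big)\sigma_f^2-2\rho_0\sigma_f\sigma_\eta,\label{eq:law}\\
\Gain(f)&=\Gain(\bar f)+\Big(1-\sum_iw_i^2-r\Big)\sigma_f^2.\label{eq:lawgain}
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:hidden}, we may take $f=f'\circ U$.
We condition on $US$ and the seed, so that $f'$ and $\sigma_f=\sigma_{f'}$ are fixed and $U$ has density $q$. We may assume $\sigma_f>0$.
Let $\pi(O)\phi=\phi\circ O^{-1}$ be the representation of $\OO(W)$ on the functions with $\bar\phi=0$. It is centered.

We factor $g_i=k_ib_i$, where $b_ix=(h_i|_{W^\perp}\oplus I_W)x\Pi_i$.
The map $b_i$ preserves $\mu$ and commutes with $\OO(W)$.
With the unit vectors $\phi_i=f'^\perp\circ b_i/\sigma_f$, we have
\begin{equation}
\rho_{ij}=\langle\phi_i,\pi(H)\phi_j\rangle,\qquad H=Uk_ik_j^{-1}U^\top.\label{eq:rho}
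\end{equation}
Thus $\rho_{ij}^2=\langle\phi_i\otimes\phi_i,(\pi\otimes\pi)(H)\,\phi_j\otimes\phi_j\rangle$.

Let $P_0$ be the projection onto the $\SO(W)$-invariant vectors of $\pi\otimes\pi$. It commutes with $\OO(W)$.
For a real unit vector $\phi$, the Schur orthogonality relations give
\[
\|P_0(\phi\otimes\phi)\|^2=\E_0\langle\phi,\pi(Q)\phi\rangle^2\le1/D,
\]
because every irreducible component of $\pi$ under $\SO(W)$ has dimension at least $D$.
On the kernel of $P_0$, the representation $\pi\otimes\pi$ is centered.
Lemma~\ref{lem:main}(a) therefore gives $\E_q\rho_{ij}^2\le1/D+2|\tau_{ij}|+C\delta_q$.
If $\sigma_\eta>0$, then $\rho_0=\langle f'^\perp/\sigma_f,\pi(U)\eta^\perp/\sigma_\eta\rangle$, and the same argument gives $\E_q\rho_0^2\le1/D+2\delta_q$.
Removing the conditioning proves the two bounds.

Each $\bar f\circ g_j$ is $\SO(W)$-invariant, and so it is orthogonal to each $f^\perp\circ g_i$.
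Also, $\langle\eta,f^\perp\circ g_i\rangle=\langle\eta^\perp,f^\perp\rangle$. Hence
\begin{equation}
\Gamma_{ij}(f)=\Gamma_{ij}(\bar f)+\sigma_f^2\rho_{ij}-2\rho_0\sigma_f\sigma_\eta.\label{eq:gamma}
\end{equation}
This gives Eq.~\eqref{eq:law} with $r=\sum_{i\ne j}w_iw_j\rho_{ij}$.
Subtracting it from $\cR(f)=\Gamma_{11}(f)$ gives Eq.~\eqref{eq:lawgain}.\qed
\end{proof}

With uniform weights and small $\tau_*+\delta$, TTA retains the fraction $1/m$ of the nuisance variance and removes the rest.
The term $\Gain(\bar f)$ is nonnegative and can only add to the benefit.
The bound on $r$ does not depend on $m$, and it makes $r$ small with high probability for a single trained model.
So the uncorrelatedness assumed in~\cite{kimura} holds approximately for $f^\perp$, and any high correlation between the views comes from the error of $\bar f$.

\subsection{Weighted averaging for the TTA}
When the traces are not small, the correlations do not vanish, but their means can still be computed.
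For a centered irreducible representation $\pi$ of $\OO(W)$, let $f_\pi$ be the $\pi$-isotypic component of $f$, and let $\chi_\pi=\tr\pi/\dim\pi$ be the normalized character.
For $T=1$, the components are the parts $f_\ell$ of degree $\ell\ge1$ in the spherical harmonics of $W$.
The maps $b_i$ are those of the previous proof.

\begin{theorem}{(Correlation matrix of TTA)}\label{thm:gamma}
If $|\tau_{ij}|<1$, then
\[
\Big|\E[\sigma_f^2\rho_{ij}]-\sum_\pi\chi_\pi(k_ik_j^{-1})\,\E\langle f_\pi\circ b_i,f_\pi\circ b_j\rangle\Big|\le\frac{C\delta}{(1-|\tau_{ij}|)^2}(\E\sigma_f^4)^{1/2}.
\]
If moreover $T=1$, $\tau_*<1$ and each $h_i$ is the identity on $W^\perp$, then
\begin{equation}
\Big|\E\Gain(f)-\varphi(1)+\sum_{i,j}w_iw_j\varphi(\tau_{ij})\Big|\le\frac{C(\delta+D^{-1/2})}{(1-\tau_*)^2}(\E\sigma_f^4)^{1/2},\label{eq:profile}
\end{equation}
where $\varphi(t)=\sum_{\ell\ge1}t^\ell\,\E\|f_\ell\|^2$.
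\end{theorem}
\begin{proof}
We condition as before and use Eq.~\eqref{eq:rho}.
By Schur's lemma, $B^0_\pi=\chi_\pi(k)I$ for $k=k_ik_j^{-1}$ whenever $\pi$ is irreducible under $\SO(W)$.

The remaining case arises only for even $D$, when $\pi$ splits under $\SO(W)$ into two inequivalent halves.
Let $k'$ be a conjugate of $k$ by a reflection.
Then $\chi_\pi(k)I$ is the average of the operators $B^0_\pi$ formed with $k$ and with $k'$.
Both satisfy Eq.~\eqref{eq:recursion} with the same $\tau=\tau_{ij}$, and the two families agree on the trivial and determinant representations.
The contraction in Step~3 shows that they differ by at most $C/(D(1-|\tau|)^2)$.

In both cases, Lemma~\ref{lem:main}(b) gives $\|B^q_\pi-\chi_\pi(k)I\|_\op\le C\delta_q/(1-|\tau|)^2$. Hence
\[
\Big|\E_q[\sigma_f^2\rho_{ij}]-\sum_\pi\chi_\pi(k)\langle f'_\pi\circ b_i,f'_\pi\circ b_j\rangle\Big|\le\frac{C\delta_q\sigma_f^2}{(1-|\tau|)^2}.
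\]
The inner products do not change when $f'$ is replaced by $f$.
The first claim follows from the Cauchy--Schwarz inequality and $\E\delta_q^2\le\delta^2$.

For spherical harmonics of degree $\ell$, the addition theorem and Laplace's formula for Gegenbauer polynomials give
\[
\chi_\ell(k)=\E z^\ell,\qquad z=t+\mathrm i\sqrt{1-t^2}\,\xi,\qquad t=\langle\theta,k\theta\rangle.
\]
Here $\theta$ is uniform on the unit sphere of $W$, and $\xi$ is a coordinate of an independent uniform unit vector in $\R^{D-1}$.
We have $|z|\le1$, so $|z^\ell-\tau^\ell|\le|z-\tau|/(1-|\tau|)$.
By Eq.~\eqref{eq:hs} and $\E\xi^2=1/(D-1)$, we also have $\E|z-\tau|\le CD^{-1/2}$.
Under the additional assumptions, $b_i$ is the identity and $\bar f\circ g_i=\bar f$.
Thus $\Gain(f)=\sigma_f^2-\sum_{i,j}w_iw_j\sigma_f^2\rho_{ij}$, and Eq.~\eqref{eq:profile} follows.\qed
\end{proof}

In Eq.~\eqref{eq:profile}, the augmentations enter only through their traces, and the model only through the power series $\varphi$.
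Up to the stated error, the best weights minimize $\sum_{i,j}w_iw_j\varphi(\tau_{ij})$.
An error of degree $\ell$ has correlation $\tau_{ij}^\ell$ between two views.
Mild augmentations, whose traces are close to one, therefore average out errors of high degree and leave those of low degree almost untouched.

\subsection{Independence of the views}
Correlations determine the squared error, but not the error of a majority vote.
We now identify the joint law of the $m$ outputs.

\begin{theorem}{(TTA as an ensemble)}\label{thm:tv}
Let $W$ be a nuisance space, and let the learner return a classifier $f$ with $K$ classes.
Let $(x,y)$ be a test example and let $O_1,\dots,O_m$ be Haar elements of $\SO(W)$, all independent of each other and of $f$.
Then the total variation distance between the laws of
\[
\big(x,y,f(g_1x),\dots,f(g_mx)\big)\quad\text{and}\quad\big(x,y,f(O_1g_1x),\dots,f(O_mg_mx)\big),
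\]
taken over the training and the test randomness, is at most
\[
Cm^2K\big(\tau_*+\sqrt{T/D}+\delta\log D\big).
\]
\end{theorem}
\begin{proof}
We condition as in the proof of Theorem~\ref{thm:law} and put $x^j=Ug_jx$.
Then $f(g_jx)=f'(x^j)$. Each $x^j$ has law $\mu$ and is independent of $U$.

For a function $\phi$ of the input, write $X\phi(x)=\frac d{dt}\phi(e^{tX}x)|_{t=0}$, $\Delta\phi=\sum_\alpha X_\alpha(X_\alpha\phi)$ and $\mathcal D\phi=\sum_\alpha(X_\alpha\phi)X_\alpha$, where $(X_\alpha)$ is the basis for $W$.
For each class $a$, let $\phi_a^s=e^{s\Delta}\mathbf 1[f'=a]$.
For $s>0$, these functions are nonnegative, sum to one, and have bounded derivatives of all orders along rotations.
Fix a measurable $\Psi$ with values in $[0,1]$, and put
\[
J(s)=\E\sum_{a_1,\dots,a_m}\Psi(x,y,a_1,\dots,a_m)\prod_j\phi^s_{a_j}(x^j).
\]
The limits of $J$ at $0$ and at $\infty$ are the conditional means of $\Psi$ under the two laws.
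So it is enough to bound $\int_0^\infty|J'(s)|\,ds$.

In $J'(s)$, one factor at a time is replaced by $\Delta\phi^s_{a_j}(x^j)=\sum_\alpha\partial_\alpha[X_\alpha\phi^s_{a_j}(x^j)]$, where $\partial_\alpha$ acts on $U$.
We integrate by parts with Eq.~\eqref{eq:ibp}, keeping $(x,y)$ fixed.
The derivative falls either on $q$ or on one other factor.
Summing $\Psi$ against the undifferentiated factors gives a number in $[0,1]$. Hence
\begin{equation}
|J'(s)|\le\sum_{j,a}\E\big|\langle Z(U),\mathcal D\phi_a^s(x^j)\rangle\big|+\sum_{i\ne j}\sum_{a,a'}\E\big|\langle\mathcal D\phi_a^s(x^i),\mathcal D\phi_{a'}^s(x^j)\rangle\big|.\label{eq:J}
\end{equation}

Consider the first sum.
Conditioning on $U$ and using Eq.~\eqref{eq:casimir}, we bound each term by $D\delta_q\sup_\pi|\pi|e^{-sc_\pi}$.
Again by Eq.~\eqref{eq:casimir},
\[
\sup_\pi|\pi|e^{-sc_\pi}\le Ce^{-sD/4}\min\big\{\sqrt{D/s},\,1/(sD)\big\}.
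\]
Splitting at $s=D^{-3}$ shows that the integral of the right side is at most $C\log D/D$.
The first sum thus contributes at most $CmK\delta_q\log D$.

For the second sum, let $G=\mathcal D\phi_a^s(x^i)$ and $G'=\mathcal D\phi_{a'}^s(x^j)$.
Let $P_j$ be the projection onto the span of the $W$-components of the columns of $x^j$. Its rank is at most $T$.
A rotation that fixes this span pointwise fixes $x^j$, so $(I-P_j)G'(I-P_j)=0$.
Hence $G'=G'P_j+P_jG'(I-P_j)$, which gives $|\langle G,G'\rangle|\le2\gamma|G||G'|$ with $\gamma=\|GP_j\|_F/\|G\|_F$.
The same bound holds with $\gamma'=\|G'P_i\|_F/\|G'\|_F$. Therefore
\[
\E|\langle G,G'\rangle|\le2\big(\E\gamma|G|^2\big)^{1/2}\big(\E\gamma'|G'|^2\big)^{1/2}.
\]

Given $x^i$, the matrices $G$ and $P_i$ are fixed and $U$ still has density $q$.
Also, $P_j=HP_iH^\top$ with $H=Uk_jk_i^{-1}U^\top$.
Let $\cL(M)=GMP_i/\|G\|_F$, with the Frobenius norm on its values. Then
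\[
\gamma\le|\tau_{ij}|+\|\cL(H-\tau_{ij}I)\|,\qquad\|\cL\|_{\rm HS}^2\le T,\qquad\|\cL(M)\|\le\|M\|_\op.
\]
By Eq.~\eqref{eq:hs} and Lemma~\ref{lem:transport}, $\E[\gamma|x^i]\le\gamma_*\coloneqq\tau_*+8\sqrt{T/D}+8\delta_q$.
Similarly, $\E[\gamma'|x^j]\le\gamma_*$.
The second sum in Eq.~\eqref{eq:J} is thus at most $2m^2K\gamma_*\sum_a\|\mathcal D\phi_a^s\|^2$.
Since $\frac d{ds}\|\phi_a^s\|^2=-2\|\mathcal D\phi_a^s\|^2$ and $\sum_a\|\phi_a^0\|^2=1$, its integral is at most $m^2K\gamma_*$.
Removing the conditioning completes the proof.\qed
\end{proof}

Given $f$ and $(x,y)$, the outputs in the second tuple are independent.
Thus, for any voting rule and any loss in $[0,1]$, TTA has the expected error of an ensemble of $m$ independently rotated copies of the model, up to the stated bound.

\subsection{Sharpness of the sample size}
For $L=O(1)$ and traceless augmentations, Proposition~\ref{prop:delta} and Theorem~\ref{thm:law} give the $1/m$ law when $N=o(d^2/\log^4d)$.
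The exponent $2$ cannot be improved.

\begin{proposition}\label{prop:sharp}
Let $T=1$, let $d$ be even, and let $h$ be a symmetric orthogonal matrix with $\tr h=0$.
Take $g_1=I$ and $g_2=h$.
There are a task satisfying the moment assumption of Proposition~\ref{prop:delta} with $L\le C$ and a rotation-equivariant learner with the following property.
If $d\to\infty$ and $N/d^2\to\infty$, then for any nuisance spaces of dimension at least $3d/4$ we have $\sigma_f^2\ge1-o(1)$, $\rho_{12}\to1$ and $\Gain(f)\to0$ in probability.
\end{proposition}
\begin{proof}
Let $x$ be standard Gaussian and $y=\langle x,hx\rangle/\sqrt d+\xi$ with independent standard Gaussian $\xi$.
Then $\|\Omega\|_F\le4|\xi|\,\|x\|^2/\sqrt d$, so $\E\|\Omega\|_F^4\le Cd^2$.
The learner draws a standard Gaussian vector $\zeta$ and returns
\[
f(x)=\frac{\langle(I+\hat h)\zeta,x\rangle}{\sqrt d},\qquad\hat h=\frac{\sqrt d}{2N}\sum_{n=1}^Ny_n(x_nx_n^\top-I).
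\]
This learner is rotation-equivariant.
We have $\E\hat h=h$ and
\[
\E\|\hat h-h\|_F^2\le\frac d{4N}\E\big[y^2\|xx^\top-I\|_F^2\big]\le\frac{Cd^3}N.
\]
Hence $\E\|f-f_*\|^2\le Cd^2/N\to0$ for $f_*(x)=\langle(I+h)\zeta,x\rangle/\sqrt d$, and $f_*\circ h=f_*$.
The vectors of $W$ fixed by $h$ form a subspace of dimension at least $d/4$.
If $P$ projects onto it, then $\sigma_{f_*}^2=4\|P\zeta\|^2/d\ge1-o(1)$ in probability.
The three claims follow.\qed
\end{proof}

\section{Related works}
The $1/m$ law for uncorrelated errors, the matrix $\Gamma$ and the ambiguity decomposition come from ensemble learning~\cite{perrone,krogh}, and Kimura~\cite{kimura} applied them to TTA.
The closest quantitative results are the following.
\begin{itemize}
\item Elesedy and Zaidi~\cite{elesedyzaidi} computed the benefit of averaging the least squares predictor over a group, and Elesedy~\cite{elesedy} gave a lower bound for kernel ridge regression. Lawrence et al.~\cite{lawrence} studied linear regression when the inputs are not invariant. Theorem~\ref{thm:lower} needs no formula for the estimator.
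\item Mei, Misiakiewicz and Montanari~\cite{mei} showed that symmetrizing kernel ridge regression does not change its error to leading order in certain polynomial regimes. This is consistent with our results, which allow $\sigma_f^2$ to be of lower order.
\item Tahmasebi and Weber~\cite{tahmasebi} showed that $O(\log|G|)$ random views approximate the average over a finite group $G$ for all models at once. Their bound is relative to the non-invariant part of the model. Theorems~\ref{thm:lower} and~\ref{thm:law} say how large that part must be after training.
\end{itemize}

The rotation equivariance of learning algorithms has been used to prove lower bounds on the error and on the sample size~\cite{ng,li,warmuth}.
The random rotation in Lemma~\ref{lem:hidden} comes from that line of work, and the quadratic task in Proposition~\ref{prop:sharp} is adapted from the $\Omega(d^2)$ example of Li, Zhang and Arora~\cite{li}.
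The invariance of the mean model, used in Theorem~\ref{thm:lower}, is analogous to the equivariance of infinite ensembles~\cite{gerken,nordenfors}.

Lemma~\ref{lem:transport} is a transport--information inequality~\cite{guillin} for the operator norm, and its proof adapts the Bakry--\'Emery gradient estimate~\cite{bakry}.
Eq.~\eqref{eq:sd} is a Schwinger--Dyson relation of the kind used for matrix integrals~\cite{collins}.
For uniform $q$, Lemma~\ref{lem:main}(a) reduces to a character estimate, a much studied topic (see, e.g.,~\cite{characters}), and we claim no novelty in that case.
TTA requires a non-uniform $q$, for which $B_\pi^q$ is no longer scalar.

\section{Conclusion and Discussion}
For rotation-equivariant learners, much of the behavior of TTA follows from symmetry and from the information in the sample.
A learner that captures the signal cannot avoid a non-invariant error, and TTA recovers a benefit from it at every sample size.
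Below $d^2$ examples, augmentations of small trace divide the nuisance variance by $m$, and for $T\ll d$ the views vote almost independently.
Above $d^2$ examples, a learner can infer the augmentation from the data, and the law can fail.

\subsection{Future works}
Our results leave the following cases open.
\begin{itemize}
\item We need the inputs to be isotropic in $W$ and the labeling rule to be smooth along $W$. General covariance spectra, and noiseless labels that depend on all directions, are not covered. We also do not determine $\Gain(\bar f)$ in general.
\item Adam and first layers with overlapping convolutions are not rotation-equivariant. For fully connected networks trained by Adam, one would need a version of Lemma~\ref{lem:main} for the symmetric group.
\item Transforming each training example once by a random $g_i$ leaves the law of the sample unchanged, so our theorems still apply. Training on several views of each example reveals the augmentations to the learner, which can then be exactly invariant. In that setting, a lower bound on the benefit has to use the training dynamics.
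\end{itemize}

\end{document}
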